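# A Short Proof of the Deterministic Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the *deterministic policy gradient theorem* of Silver et al. (2014), under its original hypotheses and including the existence of the gradient. The claimed formula suggests a linear prediction for the value function of a nearby policy. We check that the Bellman residual of this prediction vanishes to first order, and discounting then forces its error to vanish to first order too. The proof needs no preliminary result on how the value function or the state distribution varies with the policy.

## 1. Introduction

Deterministic policy gradients underlie many actor-critic algorithms for continuous control. They rest on Theorem 1 of Silver et al. (2014): the performance gradient of a policy $a=\mu_\theta(s)$ is the integral of $\nabla_\theta\mu_\theta\nabla_aQ$ against the discounted state distribution.

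The formula is easy to derive formally. The difficulty is that the hypotheses concern a single transition, while the conclusion concerns infinitely many. The usual proofs bridge this gap with a separate fact about the infinite horizon, either that the value function is differentiable in $\theta$ or that the state distribution is continuous in $\theta$. That fact must be assumed, or proved in addition to the main calculation.

Here we instead *verify* the answer. We write down a candidate for the tangent to the value function and substitute it into the Bellman equation of a nearby policy. Only a single transition is ever differentiated, and one estimate gives both the existence of the gradient and its value. The proof uses elementary calculus and the fact that an average is no larger than a supremum.

## 2. Background

### 2.1. Preliminaries

We work in the setting of Silver et al. (2014). A Markov decision process has a compact state space $\mathcal S\subset\mathbb R^d$, actions in $\mathbb R^m$, an initial density $p_1(s)$, a transition density $p(s'|s,a)$, a reward $r(s,a)$ and a discount $0<\gamma<1$. The policy $\mu_\theta:\mathcal S\to\mathbb R^m$ has parameters $\theta\in\mathbb R^n$ and $n\times m$ Jacobian $\nabla_\theta\mu_\theta(s)$. The hypotheses are those of that paper's supplement.

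**Conditions A.1.** The functions $p$, $\nabla_ap$, $r$, $\nabla_ar$, $\mu_\theta$, $\nabla_\theta\mu_\theta$ and $p_1$ are jointly continuous in their arguments, including $\theta$.

Functions on $\mathcal S$ are taken to be measurable, and may be scalar or vector valued. We write $|\cdot|$ for the Euclidean norm, $\|f\|=\sup_s|f(s)|$, and

$$r_\theta(s)=r(s,\mu_\theta(s)),\qquad P_\theta f(s)=\int_{\mathcal S}p(s'|s,\mu_\theta(s))f(s')\,\mathrm ds'.$$

Since $P_\theta$ takes an average, $\|P_\theta f\|\le\|f\|$. The *discounted state distribution* is $\rho_\theta=\sum_{t\ge1}\gamma^{t-1}p_t$, where $p_t$ is the density of the $t$-th state $s_t$ under $\mu_\theta$. Its first term is the initial density, as Equation 8 of Silver et al. (2014) requires.

Any bounded function $f$ can be treated as a reward. Its *value* under $\mu_\theta$ is the bounded function $F=\sum_{t\ge0}\gamma^tP_\theta^tf$, which satisfies

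$$F=f+\gamma P_\theta F,\qquad \int_{\mathcal S}p_1F\,\mathrm ds=\int_{\mathcal S}\rho_\theta f\,\mathrm ds. \tag{1}$$

The first identity is the Bellman equation, obtained by splitting off the term $t=0$. In the second, both sides equal $\sum_{t\ge1}\gamma^{t-1}\mathbb E[f(s_t)]$.

For each $\theta$, the function $r_\theta$ is continuous on a compact set and hence bounded. Its value is the *value function* $V_\theta$. The *performance objective* and the *action-value function* are

$$J(\mu_\theta)=\int_{\mathcal S}p_1V_\theta\,\mathrm ds,\qquad Q_\theta(s,a)=r(s,a)+\gamma\int_{\mathcal S}p(s'|s,a)V_\theta(s')\,\mathrm ds'. \tag{2}$$

In particular, $Q_\theta(s,\mu_\theta(s))=V_\theta(s)$.

### 2.2. Proof by Unrolling

Following Sutton et al. (1999), the original proof differentiates the Bellman equation, unrolls the resulting recursion for $\nabla_\theta V_\theta$, and integrates over the start state. This presupposes that $\nabla_\theta V_\theta$ exists and is regular enough to be moved through the integrals. The supplement of Silver et al. (2014) states, without proof, that conditions A.1 ensure this. The streamlined version of Todorov (2025) assumes the regularity that it needs.

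### 2.3. Proof by Performance Differences

The simplest earlier route that we know starts from the *performance difference lemma* (Kakade and Langford, 2002),

$$J(\mu_{\theta+h})-J(\mu_\theta)=\int_{\mathcal S}\rho_{\theta+h}(s)\big[Q_\theta(s,\mu_{\theta+h}(s))-V_\theta(s)\big]\,\mathrm ds.$$

A complete proof along this route has three parts:

1. Establish the identity by a telescoping sum.
2. Expand the bracket to first order in $h$.
3. Show that $\rho_{\theta+h}$ may be replaced by $\rho_\theta$ as $h\to0$.

The third part requires carrying the continuity of one transition through every time-step. Bhandari and Russo (2019, Lemma 6) take this route under a differentiability hypothesis on occupancy-weighted quantities. Cheng et al. (2025) take it in continuous time, and pass to the limit by Vitali's convergence theorem.

## 3. Gradients from Bellman Residuals

We first describe the idea informally, then state and prove the theorem. We end with a consequence for the off-policy objective.

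### 3.1. A Candidate Tangent

Suppose that we change the parameters from $\theta$ to $\theta+h$ for a single decision, taken in state $s$. To first order the gain is $h^\top g(s)$, where $g=\nabla_\theta\mu_\theta\nabla_aQ_\theta$. If the gains from successive decisions simply add up, then changing the parameters permanently gains $h^\top W(s)$, where $W$ is the value of the vector reward $g$. This suggests the prediction $V_{\theta+h}\approx V_\theta+h^\top W$.

We can test this prediction as we would test a critic, by computing its expected temporal-difference error, or *Bellman residual*. The test does not require any knowledge of the true $V_{\theta+h}$.

### 3.2. Deterministic Policy Gradient Theorem

**Theorem 1** (Silver et al., 2014). *Under conditions A.1, for every $\theta$ the gradient $\nabla_aQ_\theta$ exists, the objective is differentiable at $\theta$, and*

$$\nabla_\theta J(\mu_\theta)=\int_{\mathcal S}\rho_\theta(s)\,\nabla_\theta\mu_\theta(s)\,\nabla_aQ_\theta(s,a)\big|_{a=\mu_\theta(s)}\,\mathrm ds. \tag{3}$$

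*Proof.* Fix $\theta$. For any bounded $f$, the integral $\int_{\mathcal S} p(s'|s,a)f(s')\,\mathrm ds'$ and its gradient in $a$ exist and are continuous in $(s,a)$. This follows by dominated convergence, since $\mathcal S$ is compact and so $p$ and $\nabla_ap$ are bounded for bounded $a$. Taking $f=V_\theta$ in (2) shows that $\nabla_aQ_\theta$ exists and is continuous. Hence

$$g(s)=\nabla_\theta\mu_\theta(s)\,\nabla_aQ_\theta(s,a)\big|_{a=\mu_\theta(s)}$$

is bounded. Let $W$ be its value under $\mu_\theta$, and put $U_h=V_\theta+h^\top W$ for $h\in\mathbb R^n$.

By (2), the Bellman residual of $U_h$ under $\mu_{\theta+h}$ is

$$\begin{aligned}\delta_h(s)&:=r_{\theta+h}(s)+\gamma P_{\theta+h}U_h(s)-U_h(s)\\&\;=Q_\theta(s,\mu_{\theta+h}(s))-V_\theta(s)+h^\top\big(\gamma P_{\theta+h}W(s)-W(s)\big).\end{aligned} \tag{4}$$

By the opening observation and the chain rule, $\nabla_h\delta_h(s)$ exists and is continuous in $(s,h)$. It is therefore uniformly continuous on $\mathcal S\times\{|h|\le1\}$. At $h=0$, the Bellman equations for $V_\theta$ and $W$ give

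$$\delta_0=0,\qquad \nabla_h\delta_h\big|_{h=0}=g+\gamma P_\theta W-W=0. \tag{5}$$

So $\|\delta_h\|=o(|h|)$ by the mean value theorem.

The Bellman equation for $V_{\theta+h}$ and the definition of $\delta_h$ give $V_{\theta+h}-U_h=\delta_h+\gamma P_{\theta+h}(V_{\theta+h}-U_h)$. All these functions are bounded, so we may take norms and rearrange:

$$\|V_{\theta+h}-V_\theta-h^\top W\|\le\frac{\|\delta_h\|}{1-\gamma}=o(|h|). \tag{6}$$

Integrating against $p_1$ and using the second identity in (1), we obtain

$$J(\mu_{\theta+h})=J(\mu_\theta)+h^\top\int_{\mathcal S}\rho_\theta\, g\,\mathrm ds+o(|h|).\qquad\square$$

### 3.3. Off-Policy Gradient

Equation 6 shows that $\nabla_\theta V_\theta=W$, with a remainder that is uniform in $s$. We may therefore integrate it against any fixed finite measure. For a fixed behaviour policy $\beta$ with discounted state distribution $\rho^\beta$, the objective $J_\beta(\mu_\theta)=\int_{\mathcal S}\rho^\beta V_\theta\,\mathrm ds$ has gradient

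$$\nabla_\theta J_\beta(\mu_\theta)=\int_{\mathcal S}\rho^\beta g\,\mathrm ds+\gamma\int_{\mathcal S}\rho^\beta P_\theta W\,\mathrm ds.$$

The first term is the approximation in Equation 15 of Silver et al. (2014), and the second is the term that it omits. An exact off-policy gradient was obtained earlier by Imani et al. (2018).

## 4. Discussion and Related Work

The closest comparison is with the three-part proof of Section 2.3. Our Equations 4 and 5 do the same one-step calculus as its second part. Its first part, the telescoping identity, is replaced by the subtraction leading to (6). Its third part, the continuity of the state distribution, has no counterpart here, because $\rho_{\theta+h}$ never appears. Compared with the original proof, there is no recursion to unroll, and the existence of $\nabla_\theta V_\theta$ becomes a conclusion.

The saving comes from the order of substitution. If one inserts the true value $V_{\theta+h}$ into the equation linearised at $\theta$, the remainder contains $(P_{\theta+h}-P_\theta)(V_{\theta+h}-V_\theta)$. This involves the unknown increment, which must be bounded first. We insert the candidate into the exact equation at $\theta+h$, and the corresponding term is $h^\top(P_{\theta+h}-P_\theta)W$. Here the factor $h$ is explicit and $W$ is a fixed function.

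Other derivations pass through a more general result. The deterministic formula has been deduced from a theorem covering both stochastic and deterministic policies (Ciosek and Whiteson, 2018), from a reparameterised policy gradient theorem (Tang and Agrawal, 2018; Ding, 2026), and as a limit of Gaussian policy gradients (Na and Lee, 2026). Nachum and Dai (2020) obtain the stochastic formula by applying Danskin's theorem to a Lagrangian. One can also differentiate $(I-\gamma P_\theta)^{-1}r_\theta$, after checking that $P_\theta$ is differentiable in operator norm and invoking the smoothness of inversion. In each case the result being invoked handles the infinite horizon, and needs a proof of its own.

The ingredients of our argument are classical. The inequality in (6) is the standard Bellman residual bound (Denardo, 1967). The equation $W=g+\gamma P_\theta W$ is the recursion that Silver et al. (2014) derive for $\nabla_\theta V_\theta$, and Tosatto et al. (2022) use a recursion of this kind to learn a gradient critic. Solving the linearised equation and then estimating the remainder is the usual way to differentiate the fixed point of a contraction (Chow and Hale, 1982), although the usual proof first establishes Lipschitz dependence on the parameter (see Schecter, n.d.). Our contribution is to arrange these ideas so that the policy gradient theorem needs no such preliminary step.

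## 5. Conclusion

We have proved the deterministic policy gradient theorem from conditions A.1 alone. The Bellman equations for the reward $r_\theta$ and for the vector reward $g$ say that the residual of the candidate tangent has zero value and zero gradient. Discounting turns this into differentiability of the value function, and averaging over the start state gives the formula.

## References

Bhandari, J. and Russo, D. (2019). Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

Cheng, Z., Guo, X., and Zhang, Y. (2025). Deterministic policy gradient for reinforcement learning with continuous time and state. arXiv:2509.23711.

Chow, S.-N. and Hale, J. K. (1982). *Methods of Bifurcation Theory*. Springer.

Ciosek, K. and Whiteson, S. (2018). Expected policy gradients. In *AAAI Conference on Artificial Intelligence*. arXiv:1706.05374.

Denardo, E. V. (1967). Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9(2):165–177.

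Ding, Z. (2026). Reinforcement learning: from algorithms to foundation models. arXiv:2607.17560.

Imani, E., Graves, E., and White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. In *Neural Information Processing Systems 31*. arXiv:1811.09013.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *19th International Conference on Machine Learning*.

Na, H. and Lee, D. (2026). Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228.

Nachum, O. and Dai, B. (2020). Reinforcement learning via Fenchel-Rockafellar duality. arXiv:2001.01866.

Schecter, S. (n.d.). Contraction mapping theorem with parameters. Lecture notes.

Silver, D., Lever, G., Heess, N., Degris, T., Wierstra, D., and Riedmiller, M. (2014). Deterministic policy gradient algorithms. In *31st International Conference on Machine Learning*, pages 387–395, with supplementary material.

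Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. In *Neural Information Processing Systems 12*, pages 1057–1063.

Tang, Y. and Agrawal, S. (2018). Implicit policy for reinforcement learning. arXiv:1806.06798.

Todorov, E. (2025). Dynamical system optimization. arXiv:2506.08340.

Tosatto, S., Patterson, A., White, M., and Mahmood, A. R. (2022). A temporal-difference approach to policy gradient estimation. In *39th International Conference on Machine Learning*.
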